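# The Price of Removing Selection Bias with an Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable with a known distribution can remove selection bias that depends arbitrarily on treatment and outcome. This paper asks how much precision the correction must give up when the instrument is the best one possible. We show that the exclusion restriction imposes a price, and we compute it. For binary treatment and outcome, the correction multiplies the standard errors of the treatment probability and the two risks by three factors. Three numbers occur as these factors if and only if their product exceeds their sum. We extend this characterization to all finite outcomes and find the smallest attainable variance for the average causal effect. With a binary outcome, the corrected effect has asymptotic standard error at least $2/\sqrt n$, whereas an ordinary trial achieves $1/\sqrt n$ or less. With a continuous outcome and a bounded-density condition, no instrument recovers the interventional distribution function at the parametric rate.

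## 1 Introduction

Selection bias arises when the chance that a unit enters the data depends on the variables under study. It is especially hard to handle when that chance depends on both treatment and outcome, for then even the odds ratio is distorted.

Consider the diagram

$$Z\to X\to Y,\qquad X\leftarrow U\to Y,\qquad X\to S\leftarrow Y, \tag{1}$$

where $Z$ is an instrument, $U$ is unobserved, and $S=1$ marks the recorded units. For example, $Z$ may be a genotype of known frequency, $X$ an exposure, $Y$ a disease, and $S$ enrolment in a biobank. Genotypes that lead to rarely enrolled combinations of exposure and disease will be scarce in the sample, and this scarcity reveals the selection mechanism. Formally,

$$P(z)=\sum_{x,y}P(z\mid x,y,S=1)\,P(x,y). \tag{2}$$

Bareinboim and Pearl (2012, Theorem 4) showed that an instrument with enough levels generically determines the unbiased distribution in this way. They observed that the correction leaves an unbiased distribution unchanged, concluded that it "will not hurt", and recommended it as a routine first step. They left estimation open.

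We ask whether some instrument makes the correction harmless statistically as well. System (2) alone does not forbid this: if $Z$ were a perfect proxy for $(X,Y)$, the correction would estimate $P(x,y)$ without error. But an instrument reaches $Y$ only through $X$, and this turns out to impose an exact limit.

In Econometrics and in the missing-data literature, a variable used as in (2) is called a nonresponse instrument or shadow variable (d'Haultfœuille, 2010; see also Evans and Didelez, 2015). For a *given* distribution, efficiency bounds and conditions for root-$n$ estimation are known (Severini and Tripathi, 2012; Li et al., 2023). Recent work treats inference when such a variable happens to be weak (Bücker, 2026; Graham and Rotnitzky, 2026). Separately, the distributions compatible with a valid instrument have been described by linear inequalities (Pearl, 1995; Song et al., 2024). To our knowledge, neither line of work bounds the precision of the correction over *all* valid instruments.

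### Contributions

Section 2 defines the price of the correction. Section 3 characterizes the attainable prices for a binary treatment and any finite outcome (Theorem 1). It then finds the best worst-case price, exactly for binary treatments and to first order for the others (Theorem 2).

Section 4 turns to causal effects. We solve the optimal-instrument problem for the average effect (Theorem 3). For continuous outcomes we prove a lower bound of order $(\log n)^2/n$ for every instrument, and show that this order can be attained (Theorem 4).

## 2 The price of a correction

In a model for (1), $Z$ is independent of $U$, the treatment is a function of $(Z,U)$, the potential outcomes $Y_x$ are functions of $U$, and $Y=Y_X$. A unit is recorded with unknown probability $s(X,Y)>0$. The analyst knows $P(z)$ and has $n$ independent draws from $P(z,x,y\mid S=1)$. Nothing is known about the unrecorded units, including their number.

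Let $X$ take the values $0,\dots,m-1$ and let $Y$ take $k$ values, with $m,k\ge2$. The *type* of a unit is $(Y_0,\dots,Y_{m-1})$.

**Definition 1 (Design).** *A design is a model for (1) with finitely many instrument levels such that:*

1. *Every type and every level has positive probability.*
2. *Each level is either **open** (every type takes every treatment with positive probability) or known to be **forcing** (all units take the same treatment). Each treatment has at most one forcing level.*
3. *The matrix $P(x,y\mid z)$ has rank $mk$.*

Condition 3 makes the solution of (2) unique. The number of levels is unlimited, and the response to the instrument may depend on the potential outcomes in any way.

**Definition 2 (Price).** *For a smooth parameter $\theta$, let $V(\theta)$ be the least asymptotic variance of a regular estimator when $s$ is unknown but is in fact constant. If $\theta$ is a parameter of $P(x,y)$ with mean-zero influence function $f(X,Y)\neq0$, its price and its precision are*

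$$\sigma(\theta)=\sqrt{V(\theta)/Ef^2},\qquad e(\theta)=\frac1{1+\sigma(\theta)^2}.$$

The uncorrected estimator has asymptotic variance $Ef^2$. Thus $\sigma$ is the factor by which the best correction multiplies the standard error when there was no bias to correct.

Let $\mathcal H$ be the space of mean-zero functions of $(X,Y)$. Put $Tf=E[f\mid Z]$, with adjoint $T^*g=E[g\mid X,Y]$. The following lemma adapts a standard shadow-variable calculation to our sampling scheme.

**Lemma 1.** *Suppose that $\theta$ has derivative $E[fa]$ along each path $P(x,y\mid z)(1+\varepsilon a)$ with $E[a\mid Z]=0$, where $f=f(Z,X,Y)$. Put $w=P(S=1)/s(X,Y)$. In any design, the efficiency bound for $\theta$ is*

$$\min\big\{E[w\,(f-g(Z))^2]\;:\;E[g\mid X,Y]=E[f\mid X,Y]\big\}. \tag{3}$$

*In particular, a parameter whose influence function is a multiple of the unit vector $f\in\mathcal H$ has*

$$1/e=\langle f,(T^*T)^{-1}f\rangle. \tag{4}$$

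*Proof.* See Appendix. □

## 3 Recovering the distribution of treatment and outcome

Let $X$ be binary and label the outcomes $0,\dots,k-1$. We parametrize $P(x,y)$ by

$$\theta_0=P(X=1),\qquad \theta_{xy}=P(Y=y\mid Y\le y,\,X=x),\quad y=1,\dots,k-1.$$

These $2k-1$ parameters have uncorrelated influence functions. For $k=2$ they are the treatment probability and the two risks.

**Theorem 1 (Attainable precisions).** *Let $e_0$ and $e_{xy}$ be positive numbers, and put $a=\sum_y e_{1y}$, $b=\sum_y e_{0y}$, $c=e_0$. These numbers are the precisions of $\theta_0$ and $\theta_{xy}$ in some design if and only if*

$$a+b+c+2\sqrt{abc}<1. \tag{5}$$

*When (5) holds, an instrument with $2k$ levels suffices.*

*Proof.* See Appendix. □

**Corollary 1.** *For binary $X$ and $Y$, positive numbers $\sigma_0,\sigma_1,\sigma_2$ are the prices of the treatment probability and the two risks in some design if and only if*

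$$\sigma_0\sigma_1\sigma_2>\sigma_0+\sigma_1+\sigma_2.$$

*Proof.* Write $\sigma_i=\cot\omega_i$ with $0<\omega_i<\pi/2$, so that $e_i=\sin^2\omega_i$. By (8) in the Appendix, condition (5) says $\sum\omega_i<\pi/2$. Now use the identity $\cos(\sum\omega_i)=(\prod\sigma_i-\sum\sigma_i)\prod\sin\omega_i$. □

Any two of the prices therefore have product above 1, so at most one of the three parameters escapes a loss. Moreover, the largest price exceeds $\sqrt3$, so some variance more than triples.

To illustrate, let $Y_0,Y_1$ be independent fair coins. Give the rules $X=0$ and $X=1$ probability $1/10$ each. Give the rules $X=Y_0$, $X=1-Y_0$, $X=Y_1$ and $X=1-Y_1$ probability $1/5$ each. In this limit of designs $T^*T=I/5$ on $\mathcal H$, and every standard error exactly doubles.

For larger tables, let $\sigma_*(m,k)$ be the infimum over designs of the largest price of any parameter of $P(x,y)$.

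**Theorem 2 (Best worst-case price).** *Let $r=m(k-1)/(m-1)$. In every design, the average of $\sigma^2$ over any $mk-1$ parameters of $P(x,y)$ with uncorrelated influence functions is at least $r$. Moreover,*

$$r\le\sigma_*(m,k)^2\le r+\frac{\sqrt{4r+1}-1}{2},$$

*and the upper bound is an equality when $m=2$.*

*Proof.* See Appendix. □

For a binary treatment, the best worst-case variance factor is 3 with two outcome values, 8 with four, and 15 with seven.

## 4 Recovering causal effects

Let $X$ be binary and let the $k$ outcome values be real numbers. Call a design a *trial* if it has forcing levels $z_0$ and $z_1$ for the two treatments. The average causal effect is then

$$ACE=E[Y\mid z_1]-E[Y\mid z_0],$$

and the open levels serve to remove selection bias.

If selection could be ruled out, the best allocation between $z_0$ and $z_1$ would give standard error $\eta/\sqrt n$, where $\eta=\mathrm{sd}(Y_0)+\mathrm{sd}(Y_1)$. The next theorem gives the corresponding optimum when it cannot.

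**Theorem 3 (Optimal trial).** *Fix a positive distribution of $(Y_0,Y_1)$. Let $\mathcal D$ be the set of functions $d(Y_0,Y_1)$ satisfying $E[d\mid Y_x]=Y_x-EY_x$ for $x=0,1$. Then*

$$\inf_{\text{trials}}\sqrt{V(ACE)}=\min_{d\in\mathcal D}\Big\{\max d-\min d+\sqrt{\eta^2+(\max d+\min d)^2}\Big\}. \tag{6}$$

*Proof.* See Appendix. □

**Corollary 2.** *Every trial satisfies $\sqrt{V(ACE)}\ge\eta+\max Y-\min Y$. If $Y\in\{0,1\}$, then $V(ACE)\ge4$. The constant 4 is best possible for every common value of $EY_0=EY_1$.*

*Proof.* See Appendix. □

The correction thus adds at least the whole range of the outcome to $\eta$, however rare the extreme values are. For a binary outcome $\eta\le1$, so the required sample size at least quadruples. If both causal risks are 1%, it grows more than a hundredfold.

### Continuous outcomes

We now drop Definition 1. Let $Z$ be arbitrary, let $X$ take $m$ values, and let $Y$ be real. Fix a model with $s\equiv1/2$ in which $Y_1$ has a continuous distribution function $F$, and put $R=F(Y_1)$. We assume that

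$$\text{for each }x\ne1,\text{ the law of }R\text{ given }Y_x\text{ has a density bounded by }\Lambda. \tag{7}$$

For measurable $h:[0,1]\to[-\frac12,\frac12]$ with $\int h=0$, define a model $M_h$ by two changes. Reweight the law of $U$ by $1+h(R)$, and set $s(1,y)=1/(2+2h(F(y)))$. Each $M_h$ obeys (1), with the same $P(z)$ and the same treatment rule. The target is the interventional distribution function

$$\theta_\tau(h)=P_h\big(Y\le F^{-1}(\tau)\mid do(X=1)\big)=\tau+\int_0^\tau h.$$

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ for which the following hold under (7).*

*(i) For every instrument, almost every $\tau$, every $K>0$ and all large $n$, every estimator satisfies*

$$\sup_h P_h\big(|\hat\theta_\tau-\theta_\tau(h)|\ge K/\sqrt n\big)\ge1/8.$$

*(ii) For every instrument and every estimator,*

$$\sup_h E_h\int_0^1(\hat\theta_\tau-\theta_\tau(h))^2\,d\tau\ \ge\ \frac{c_1(\log n)^2}{(m-1)\Lambda\, n}.$$

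*(iii) If $m=2$ and $Y_0,Y_1$ are independent and uniform on $[0,1]$, then for each $n\ge2$ some instrument and estimator have mean squared error at most $c_2(\log n)^2/n$ for all $h$ and $\tau$.*

*Proof.* See Appendix. □

The lower bounds hold even if the treatment rule is known and some level forces $X=1$. With $s$ known, such a level would give error $O(1/n)$. Part (iii) shows that the order in (ii) cannot be raised. It does not supply an estimator for an unknown treatment rule.

### Some observations on the bounds

Constant $s$ is the favourable case. Since $w\ge P(S=1)$ in (3), the lower bounds on $V$ persist under any selection mechanism when sample size is counted in units approached rather than units recorded.

A strong first stage works against the correction. For binary $X$ and $Y$, suppose that $Z$ explains a fraction $\varrho$ of the variance of $X$. By (11) below, the precisions of the two risks sum to at most $1-\varrho$. One of them therefore has $\sigma^2\ge(1+\varrho)/(1-\varrho)$.

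The optimal instruments make uptake depend finely on the potential outcomes, so they serve mainly as benchmarks. The price can fall if $s$ is restricted or if the unrecorded units are counted. Theorems 1–3 are asymptotic statements about designs, and do not cover boundary models in which the instrumental inequalities bind. The exact value of $\sigma_*(m,k)$ for $m\ge3$ remains open.

## 5 Conclusion

The exclusion restriction, which makes an instrument useful against confounding, limits its usefulness against selection. For a binary treatment and a finite outcome we determined this limit exactly, both for the recovered distribution and for the average causal effect. The price grows with the number of outcome values, and for continuous outcomes satisfying (7) it changes the rate of convergence. Whether to apply the correction is therefore a trade of bias against variance, even with the best instrument.

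## Appendix – Proofs

### Lemma 1

We first show that the exclusion restriction puts no local constraint on a design. The numbers $P(X=x,\text{type}\mid z)$ range over a polytope, defined by requiring a common law of types at all levels and zeros where a level is forcing. A design lies in its relative interior.

The linear map from these numbers to $P(x,y\mid z)$ is onto the affine space of conditional tables with the same zeros. Indeed, the margins of the law of types can be changed freely, which handles the forcing levels. At an open level, moving a type from treatment $x$ to $x'\ne x$ transfers mass from any cell $(x,y)$ to any cell $(x',y')$. These transfers span all changes with sum zero. A surjective affine map is open, so every nearby table with the same zeros comes from a design.

The local parameters are therefore $P(x,y\mid z)$ and $s$ up to scale, and (2) identifies them. Let $Q$ be the selected law, so that $dQ=dP/w$. Perturbing the two parameters by factors $1+\varepsilon a$ and $1+\varepsilon b(x,y)$ gives the score $a+b-E_Q(a+b)$. If this score vanishes, then $E[b\mid Z]$ is constant. By the rank condition $b$ is then constant, and $a=0$.

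We thus have a regular parametric model. Its efficiency bound is the least variance of a gradient (van der Vaart, 1998, Chapter 8 and Section 25.3). Here a gradient is a function $\psi$ such that $E_Q[\psi(a+b)]=E[fa]$ for all $a,b$.

Varying $a$ shows that $\psi/w=f-g(Z)$ for some $g$. Varying $b$ shows that $E[f-g\mid X,Y]=0$. These conditions are also sufficient, and $E_Q\psi^2=E[w(f-g)^2]$. This proves (3).

If $w=1$ and $f\in\mathcal H$, the constraint is $T^*g=f$ and the objective is $\|g\|^2-\|f\|^2$. The shortest solution is $g=T(T^*T)^{-1}f$, which gives (4). □

### Theorem 1

For $a=\sin^2\alpha$, $b=\sin^2\beta$, $c=\sin^2\gamma$ with angles in $(0,\pi/2)$, condition (5) reads $(\sqrt c+\sqrt{ab})^2<(1-a)(1-b)$. This says $\sin\gamma<\cos(\alpha+\beta)$, that is,

$$\alpha+\beta+\gamma<\pi/2. \tag{8}$$

For $0<p<1$ and $q=1-p$, we shall also use

$$\chi_{a,b}(p):=1-\Big(1-\frac aq\Big)\Big(1-\frac bp\Big)=\frac{a(1-b)}q+\frac{b(1-a)}p. \tag{9}$$

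This function is strictly convex. By Cauchy–Schwarz its minimum is $\sin^2(\alpha+\beta)$.

With $p=P(X=1)$, the normalized influence functions are

$$f_0=\frac{X-p}{\sqrt{pq}},\qquad f_{xy}=1\{X=x\}\,\varphi_{xy}(Y),$$

where $\varphi_{xy}(Y)$ is a positive multiple of $1\{Y\le y\}(1\{Y=y\}-\theta_{xy})$. They form an orthonormal basis of $\mathcal H$.

**(only if part)** Let $D=(T^*T)^{1/2}$. For each basis vector $f_i$ put

$$g_i=TD^{-1}f_i,\qquad t_i=\langle f_i,Df_i\rangle=E[g_i(Z)f_i(X,Y)]>0.$$

The $g_i$ are orthonormal and have mean zero. By (4) and Jensen's inequality over the spectrum of $D$, we have $e_i\le t_i^2$. Put $A^2=\sum_yt_{1y}^2$ and $B^2=\sum_yt_{0y}^2$. It suffices to prove (5) for $(A^2,B^2,t_0^2)$.

Define the following functions of the type:

$$\pi_z=P(X=1\mid z,Y_0,Y_1),\qquad \bar\pi=\sum_zP(z)\pi_z,\qquad d_i=\sum_zP(z)g_i(z)\pi_z.$$

Bessel's inequality gives, for every type,

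$$\sum_id_i^2\le\sum_zP(z)\pi_z^2-\bar\pi^2<\bar\pi(1-\bar\pi). \tag{10}$$

The last inequality is strict because rank $2k>2$ requires an open level.

Write $f(X,Y)=f(0,Y_0)+X\,(f(1,Y_1)-f(0,Y_0))$. Since $Z$ is independent of the type,

$$t_0=\frac{E d_0}{\sqrt{pq}},\qquad t_{1y}=E[d_{1y}\varphi_{1y}(Y_1)],\qquad t_{0y}=-E[d_{0y}\varphi_{0y}(Y_0)].$$

Put

$$\Phi_1=A^{-2}\sum_yt_{1y}^2\varphi_{1y}(Y_1)^2,\qquad \Phi_0=B^{-2}\sum_yt_{0y}^2\varphi_{0y}(Y_0)^2.$$

The normalization of the $f_{xy}$ gives $E[\bar\pi\Phi_1]=E[(1-\bar\pi)\Phi_0]=1$. Also $E\bar\pi=p$.

Now consider the matrix

$$N=\begin{pmatrix}t_0&B/\sqrt p\\ A/\sqrt q&0\end{pmatrix}$$

and unit vectors $u=(u_0,u_1)$, $v=(v_0,v_1)$. Writing $A=\sum_y(t_{1y}/A)\,t_{1y}$, and likewise for $B$, expresses $u^\top Nv$ as $E\sum_i\lambda_id_i$. The coefficients $\lambda_i$ are functions of the type, and they satisfy

$$\sum_i\lambda_i^2=\frac{u_0^2v_0^2}{pq}+\frac{u_1^2v_0^2\Phi_1}{q}+\frac{u_0^2v_1^2\Phi_0}{p}\le\Big(\frac{u_0^2}p+u_1^2\Phi_1\Big)\Big(\frac{v_0^2}q+v_1^2\Phi_0\Big).$$

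There are finitely many types, so (10) holds with an extra factor $\delta^2<1$ on the right. Two applications of Cauchy–Schwarz give

$$u^\top Nv\le\delta\,\Big(E\Big[\bar\pi\Big(\frac{u_0^2}p+u_1^2\Phi_1\Big)\Big]\Big)^{1/2}\Big(E\Big[(1-\bar\pi)\Big(\frac{v_0^2}q+v_1^2\Phi_0\Big)\Big]\Big)^{1/2}=\delta.$$

Hence $\|N\|<1$. In particular $A^2<q$ and $B^2<p$, so $\arcsin A+\arcsin B<\pi/2$. Also $\det(I-N^\top N)>0$, which says

$$1-t_0^2>\chi_{A^2,B^2}(p)\ge\sin^2(\arcsin A+\arcsin B).$$

This is (8) for $(A^2,B^2,t_0^2)$.

**(if part)** Let $\mathbf e=(e_0,e_{xy})$ satisfy (5), and put $\kappa=1-a-b>0$. The function (9) equals 1 at $p=b$ and at $p=1-a$, and by (8) its minimum is below $1-c$. Let $p\in(b,1-a)$ be the smaller solution of $\chi_{a,b}(p)=1-c$. It depends continuously on $\mathbf e$.

Use levels $z_{xy}$ ($y\ge1$) of probability $\varepsilon$ each, a level $z_+$ of probability $(p-b)/\kappa$, and a level $z_-$ with the remaining probability. Take the following population.

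| $(Y_0,Y_1)$ | Mass | Treatment rule |
|---|---|---|
| $(0,y)$, $y\ge1$ | $e_{1y}$ | $X=1$ exactly when $Z=z_{1y}$ |
| $(y,0)$, $y\ge1$ | $e_{0y}$ | $X=0$ exactly when $Z=z_{0y}$ |
| $(0,0)$ | $\kappa$ | $X=1$ exactly when $Z=z_+$ |

Replace a fraction $\varepsilon^2$ of the population by units whose type and treatment are independent and uniform. All types are then present and all levels are open.

Let $\varepsilon\to0$. The cells $(1,0)$ and $(0,0)$ have limiting probabilities $p$ and $q$. For $y\ge1$,

$$P(x,y\mid z)=e_{xy}1\{z=z_{xy}\}+O(\varepsilon^2).$$

Thus $\theta_{xy}=O(\varepsilon)$, and $f_{xy}$ differs in norm by $o(1)$ from $1\{X=x,Y=y\}/\sqrt{\varepsilon e_{xy}}$. Conditional expectation is a contraction, so

$$\big\|Tf_{xy}-\sqrt{e_{xy}/\varepsilon}\;1\{Z=z_{xy}\}\big\|\to0.$$

The function $Tf_0$ stays bounded, so its inner products with these functions tend to zero. Its squared norm tends to $(p-b)(q-a)/(pq)=c$.

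In the basis $(f_i)$ we therefore have $T^*T\to\mathrm{diag}(\mathbf e)$, uniformly on compact subsets of the region (5). For small $\varepsilon$ the rank condition holds. By (4), the vector of precisions $\Psi_\varepsilon(\mathbf e)$ is continuous in $\mathbf e$ and tends to $\mathbf e$ uniformly on such subsets.

Finally, fix a target $\mathbf e^*$ and a closed ball around it inside the region. For small $\varepsilon$, the map $\mathbf e\mapsto\mathbf e^*+\mathbf e-\Psi_\varepsilon(\mathbf e)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $\Psi_\varepsilon(\mathbf e)=\mathbf e^*$. □

### Theorem 2

Let $(f_i)$ be an orthonormal basis of $\mathcal H$. By (4) and Jensen's inequality, $e_i\le\|Tf_i\|^2$. Compute the squared Hilbert–Schmidt norm of $E[\,\cdot\mid Z]$ in the basis $(1,f_i)$ and in the basis of normalized cell indicators. This gives

$$1+\sum_i\|Tf_i\|^2=\sum_{x,y}\frac{E[P(x,y\mid Z)^2]}{P(x,y)}\le\sum_{x,y}\max_zP(x,y\mid z)\le m. \tag{11}$$

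The last step is Pearl's (1995) instrumental inequality, which follows from $P(x,y\mid z)\le P(Y_x=y)$. Hence $\sum e_i\le m-1$. By convexity, the average of $1/e_i-1$ is at least $(mk-1)/(m-1)-1=r$.

For the upper bound, let $\rho\in(0,1)$ solve $r\rho^2+\rho=1$. Use levels $z_{xy}$ ($y\ge1$) of probability $\varepsilon$ each, and $m$ levels $z_x$ that share the rest equally. The population has two parts.

- A fraction $\rho$ has all potential outcomes equal to 0. These units take $x$ at level $z_x$ and take 0 elsewhere.
- Every other unit has a default treatment $x^*$ and a label $y^*\ge1$, independent and uniform. It has $Y_{x^*}=0$ and $Y_x=y^*$ for $x\ne x^*$. It takes $x$ at level $z_{xy^*}$ and takes $x^*$ elsewhere.

Add a fraction $\varepsilon^2$ of uniform units as before. For $y\ge1$, the cell $(x,y)$ has probability $(1-\rho)/r=\rho^2$ at level $z_{xy}$ and zero elsewhere, up to $O(\varepsilon^2)$. For a mean-zero function $f$ of $X$ with unit norm, $Tf(z_x)=\rho f(x)+o(1)$. The limit calculation of Theorem 1 now gives $T^*T\to\rho^2I$. All squared prices therefore tend uniformly to

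$$\rho^{-2}-1=r+\frac{\sqrt{4r+1}-1}{2}.$$

For $m=2$, let $t^2$ be the least precision in a design. Theorem 1 gives $(r+1)t^2+rt^3<1$. This factors as $(1+t)(rt^2+t-1)<0$, so $t<\rho$ and the upper bound is exact. □

### Theorem 3

The optimization over $P(z)$ follows the argument of Elfving (1952) for optimal regression designs. In Lemma 1 take

$$f=\frac{1\{Z=z_1\}(Y-EY_1)}{P(z_1)}-\frac{1\{Z=z_0\}(Y-EY_0)}{P(z_0)},$$

so that $E[f\mid Z]=0$. The constraint on $g$ says that, for every function $b(x,y)$,

$$E[gb]=\mathrm{Cov}(Y_1,b(1,Y_1))-\mathrm{Cov}(Y_0,b(0,Y_0)).$$

Put $G_z=P(z)g(z)$ and $d=\sum_zG_z\pi_z$, with $\pi_z$ as in Theorem 1. Taking $b=1$ gives $\sum G_z=0$. Given this, $E[gb]=E[d\,(b(1,Y_1)-b(0,Y_0))]$. The constraint is therefore equivalent to $\sum G_z=0$ together with $d\in\mathcal D$.

Let $v_{z_x}=\mathrm{sd}(Y_x)$, and let $v_z=0$ at open levels. Then

$$V(ACE)=\min_G\sum_z\frac{v_z^2+G_z^2}{P(z)}, \tag{12}$$

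where $G$ ranges over the solutions of the constraint. Write $C(u,l)=u-l+\sqrt{\eta^2+(u+l)^2}$. This function increases in $u$ and decreases in $l$.

**(lower bound)** For the minimizing $G$, put $W=\sum_{\text{open}}|G_z|$ and $\mu=(G_{z_1}-G_{z_0})/2$. Cauchy–Schwarz and the triangle inequality in the plane give

$$\sqrt V\ge\sum_z\sqrt{v_z^2+G_z^2}\ge W+\sqrt{\eta^2+4\mu^2}=C\big(\mu+\tfrac W2,\ \mu-\tfrac W2\big). \tag{13}$$

Since $\sum G_z=0$, we have $d=\mu+\sum_{\text{open}}G_z(\pi_z-\frac12)$, so $|d-\mu|\le W/2$. Monotonicity gives $\sqrt V\ge C(\max d,\min d)$.

**(upper bound)** Take $d\in\mathcal D$ and numbers $l<\min d$ and $u>\max d$. Put $W=u-l$ and $\mu=(u+l)/2$. Since $Ed=0$, we have $2|\mu|<W$.

Besides $z_0$ and $z_1$, use two open levels with $\pi_{z_+}=(d-l)/W$ and $\pi_{z_-}=1-\pi_{z_+}$. Set

$$G_{z_1}=\frac{2\mu v_{z_1}}\eta,\qquad G_{z_0}=-\frac{2\mu v_{z_0}}\eta,\qquad G_{z_\pm}=\frac{\pm W-G_{z_0}-G_{z_1}}2.$$

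Then $\sum G_z=0$, $\sum G_z\pi_z=d$, and $G_{z_+}>0>G_{z_-}$. With $P(z)$ proportional to $\sqrt{v_z^2+G_z^2}$, the sum in (12) equals $C(u,l)^2$.

To secure the rank condition, add one level for each type, with $\pi_z=3/4$ on that type and $1/2$ elsewhere. Give these levels total probability $\varepsilon$, and set $G_z=0$ on them. This multiplies the sum in (12) by $1/(1-\varepsilon)$. If $E[b\mid Z]=0$, the forcing and added levels together imply $b(1,y_1)=b(0,y_0)$ for all $y_0,y_1$. Hence $b$ is constant, and so $b=0$.

Now let $\varepsilon\to0$, $u\downarrow\max d$ and $l\uparrow\min d$.

The forcing and added levels alone form a trial, so $\mathcal D$ is nonempty. The minimum in (6) is attained because $\mathcal D$ is closed and the objective is continuous and at least $\max|d|$. □

### Corollary 2

Every $d\in\mathcal D$ has $\max d\ge\max Y-EY_x$ and $\min d\le\min Y-EY_x$ for $x=0,1$. This gives the first claim.

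For binary $Y$, put $p_x=EY_x$. The same inequalities and the monotonicity of $C$ give

$$\sqrt V\ge1+|p_1-p_0|+\sqrt{\eta^2+(1-p_0-p_1)^2}.$$

The square root on the right equals $\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}$, which is at least $1-|p_1-p_0|$. Hence $\sqrt V\ge2$.

For sharpness, let $Y_0$ be Bernoulli$(p)$. Let $Y_1$ equal $Y_0$ with probability $1-\delta$, and be an independent copy otherwise. Then $d=(Y_0+Y_1-2p)/(2-\delta)$ lies in $\mathcal D$. As $\delta\to0$, its value in (6) tends to $1+\sqrt{4p(1-p)+(1-2p)^2}=2$. □

### Theorem 4

Combining a bound on total Fisher information with the van Trees inequality is a technique from communication-constrained estimation (Barnes et al., 2020). The squared harmonic sum and the dyadic estimator have counterparts in private counting (Dwork et al., 2010; Henzinger et al., 2023).

Let $\Gamma h=1\{X\ne1\}\,E[h(R)\mid Z,X,Y]$, with expectations and norms taken in $M_0$. On $\{X=1\}$ the two changes defining $M_h$ cancel. The selected law $Q_h$ therefore satisfies

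$$\frac{dQ_h}{dQ_0}=\frac{1+\Gamma h}{1+E\Gamma h},\qquad |\Gamma h|\le\tfrac12. \tag{14}$$

For $j\ge1$ let $\phi_j(t)=\sqrt2\cos\pi jt$ and $\psi_j(t)=\sqrt2\sin\pi jt$. Both systems are orthonormal on $[0,1]$, and $\int_0^\tau\phi_j=\psi_j(\tau)/(\pi j)$. We claim that

$$\sum_j\|\Gamma\phi_j\|^2\le(m-1)\Lambda. \tag{15}$$

Fix $x\ne1$. Since $Z$ is independent of $(Y_x,R)$, the law of $(Z,Y_x,R)$ restricted to $\{X=x\}$ has the form $g(z,y,t)\,P(dz)\,P(Y_x\in dy)\,dt$, and (7) gives $0\le g\le\Lambda$. On this event $\Gamma\phi_j=\int g\phi_j\,dt\big/\int g\,dt$. By Bessel's inequality, with $0/0=0$,

$$\sum_jE[(\Gamma\phi_j)^2;X=x]\le\iint\frac{\int g^2\,dt}{\int g\,dt}\,P(dz)\,P(Y_x\in dy)\le\Lambda.$$

Summing over $x\ne1$ proves (15).

**(i)** Let $A_K$ be the closed set of $\tau$ such that $|\int_0^\tau h|\le K\|\Gamma h\|$ for all bounded mean-zero $h$. For $\tau\in A_K$, apply this to $h=\sum_{j\le J}\psi_j(\tau)\phi_j$ and integrate over $A_K$. Cauchy–Schwarz and (15) give

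$$\sum_{j\le J}\frac1{\pi j}\int_{A_K}\psi_j^2\le K\Big(\int_0^1\Big\|\sum_{j\le J}\psi_j(\tau)\Gamma\phi_j\Big\|^2d\tau\Big)^{1/2}\le K\sqrt{(m-1)\Lambda}.$$

By the Riemann–Lebesgue lemma, $\int_{A_K}\psi_j^2$ tends to the measure of $A_K$. The harmonic series diverges, so $A_K$ is null.

Fix $\tau$ outside the null set $\bigcup_{K\in\mathbb N}A_K$. For any $K$ there is a bounded mean-zero $h$ with $\|\Gamma h\|\le1$ and $|\int_0^\tau h|\ge4K$. For large $n$, the function $h_n=h/(2\sqrt n)$ is bounded by $1/2$, and (14) gives $\chi^2(Q_{h_n},Q_0)\le1/n$.

The two $n$-sample laws thus have Kullback–Leibler divergence at most 1. By Pinsker's inequality their total variation distance is at most $1/\sqrt2$. Their targets differ by at least $2K/\sqrt n$. Under one of them, the error is at least $K/\sqrt n$ with probability at least $(1-1/\sqrt2)/2>1/8$.

**(ii)** Let $J=\lfloor n^{1/3}\rfloor$, $\delta=1/(2\sqrt2J)$ and $h=\sum_{j\le J}\beta_j\phi_j$. Give the $\beta_j$ independent priors with density $\delta^{-1}\cos^2(\pi\beta/(2\delta))$ on $[-\delta,\delta]$. Then $|h|\le1/2$, and each prior has Fisher information $\pi^2/\delta^2=8\pi^2J^2$.

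By (14), the score for $\beta_j$ is $\Gamma\phi_j/(1+\Gamma h)$ minus its mean. Its variance is at most $4\|\Gamma\phi_j\|^2$.

The van Trees inequality bounds Bayes squared error below by the reciprocal of the sum of the expected sample information and the prior information (Gill and Levit, 1995). Apply it to $\hat\beta_j=\pi j\int(\hat\theta_\tau-\tau)\psi_j(\tau)\,d\tau$, conditionally on the other coefficients. By Bessel's inequality, Cauchy–Schwarz and (15), the Bayes integrated risk is at least

$$\sum_{j\le J}\frac{(\pi j)^{-2}}{4n\|\Gamma\phi_j\|^2+8\pi^2J^2}\ge\frac{\big(\sum_{j\le J}1/(\pi j)\big)^2}{4n(m-1)\Lambda+8\pi^2J^3}.$$

The claim follows because $\sum_{j\le J}1/j\ge\frac13\log n$, $J^3\le n$ and $\Lambda\ge1$.

**(iii)** Let $L=\lceil\log_2n\rceil$. The instrument consists of a uniform scale $\ell\in\{1,\dots,L\}$ and independent fair signs $\epsilon_I$, one for each dyadic interval $I$ of length $2^{-\ell}$. A unit takes $X=0$ exactly when the interval containing $Y_1$ has sign $+1$. If $\nu$ is the law of $Y_1$ in $M_h$, then

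$$P_h(z,X=0,S=1)=\tfrac14P(z)\Big(1+\sum_I\epsilon_I\nu(I)\Big).$$

Among recorded untreated units at scale $\ell$, the sign $\epsilon_I$ therefore has mean $\nu(I)$. The number $n_\ell$ of such units is binomial with success probability at least $1/(4L)$, so $E[1/(n_\ell+1)]\le4L/n$.

Estimate $\nu(I)$ by the average sign, or by 0 if $n_\ell=0$. For $\tau<1$, the interval $[0,\tau]$ is a disjoint union of at most one dyadic interval per scale and a remainder of mass at most $3/(2n)$. Let $\hat\theta_\tau$ be the sum of the corresponding estimates, and let $\hat\theta_1=1$.

Given the counts, the estimates at different scales are independent. The conditional variance is thus at most $\sum_\ell2/(n_\ell+1)$, whose mean is at most $8L^2/n$. The conditional bias is at most $3/(2n)$ if all counts are positive, and at most 1 otherwise. Some count is zero with probability at most $\sum_\ell E[1/(n_\ell+1)]\le4L^2/n$. The mean squared error is therefore at most $12L^2/n+9/(4n^2)$. □

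## References

Bareinboim, E. and Pearl, J. (2012). Controlling selection bias in causal inference. In *Proceedings of AISTATS*, JMLR W&CP **22** 100–108.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* **21**.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* **154** 1–15.

Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. N. (2010). Differential privacy under continual observation. In *Proceedings of STOC*, 715–724.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* **23** 255–262.

Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. In *UAI Workshop on Advances in Causal Inference*.

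Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Henzinger, M., Upadhyay, J. and Upadhyay, S. (2023). Almost tight error bounds on differentially private continual counting. In *Proceedings of SODA*.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *Journal of the Royal Statistical Society, Series B* **85**. arXiv:2110.05776.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. In *Proceedings of UAI*, 435–443.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* **170** 491–498.

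Song, Y., Guo, F. R., Chan, K. C. G. and Richardson, T. S. (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
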